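# A short proof of jackknife consistency for two-sample statistics and common mean estimators under ordered variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steland and Chang proved that the jackknife variance estimator of an asymptotically linear two-sample statistic is consistent and asymptotically unbiased if the remainder is stable under deletion of one observation. We derive this theorem from a single triangle inequality, using the fact that the jackknife standard error is a seminorm of the statistic. No auxiliary lemma is needed, and second moments replace fourth moments. We also give a short proof of their application to common mean estimators. There the remainder is exactly a product of two small factors, so no Taylor expansion is required. Locally Lipschitz convex weights and any moment of order greater than six suffice, in place of three derivatives and twelve moments.

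*Keywords:* Asymptotic linearity; Common mean; Graybill–Deal estimator; Jackknife; Order constraint; Pseudo-values; Seminorm

## 1 Introduction

We consider the jackknife of Quenouille (1949) and Tukey (1958) for statistics computed from two independent samples. For one sample, its bias was analyzed by Efron and Stein (1981). Shao and Wu (1989) obtained consistency from mean square conditions on the remainder of a linear approximation. Two-sample U-statistics were treated by Arvesen (1969).

The main theorem of Steland and Chang (2017, Theorem 2.1) covers general two-sample statistics under conditions of the Shao–Wu type. Its principal application, their Theorem 4.1, concerns estimators of a common mean whose random weights may jump when the order of the sample variances changes. This paper gives simpler proofs of both results, under weaker assumptions. Their separate theorems on differentiable functionals and their central limit theorem are not revisited.

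The proofs of jackknife consistency known to us work with squares. Steland and Chang compare the squares and pairwise products of the pseudo-values with those of the linear summands. They pass to empirical moments by an auxiliary lemma, and then use the $L_1$-consistency of the sample variance under fourth moments. Shorter one-sample arguments expand a sum of squares into a linear, a remainder and a mixed term, and bound these in turn. See Lemma A.1 of Juergens (2025), taken from Peng, Mentch and Stefanski (2021), and the proof of Theorem 5.1 in Li and Wu (2026).

We work with the square root instead. The jackknife standard error and the true standard deviation are both seminorms of the statistic, so the triangle inequality removes the remainder from both. No mixed term arises, and one bound gives consistency and asymptotic unbiasedness together. The only probabilistic input is that an ordinary sample variance is unbiased and consistent.

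Some ingredients are not new. Our identity for the pseudo-values is the one used by Steland and Chang. Comparing estimated and true influence values in an empirical Euclidean norm is a standard device for plug-in variance estimators, see e.g. Chernozhukov et al. (2018). Li, Ertefaie and van der Laan (2026) state their stability condition for a grouped jackknife in such a norm.

The saving is largest for the common mean. The original proof expands the estimator to second order in five variables. It controls the event that the sample variances are wrongly ordered, and it estimates the increments of all products of linear and nonlinear parts. We observe instead that the remainder equals the error of the weight times the difference of the sample means. Both remainder conditions then follow from Hölder's inequality.

Section 2 proves the general theorem, first for arbitrary and then for balanced sample sizes. Section 3 reviews the common mean estimators, and Section 4 treats their jackknife. The appendix contains a routine moment bound, which is used only in Section 4.

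## 2 The jackknife for asymptotically linear two-sample statistics

Let $X_{k1},\dots,X_{kn_k}\sim F_k$, $k=1,2$, be independent i.i.d. samples with $n_k\ge2$, and put $n=n_1+n_2$. List the pooled observations as $X_1,\dots,X_n$, and let $I_k$ be the set of indices of sample $k$. Limits are taken as $\min(n_1,n_2)\to\infty$ with $n_k/n\to\lambda_k$. We write $\|\cdot\|_p$ for the $L_p$-norm and $\|\cdot\|=\|\cdot\|_2$.

A *two-sample statistic* $U$ is a family of measurable functions, one for each pair of sample sizes, which are symmetric within each sample. Its value on the data is $U_n$, and its value after deleting $X_i$ is $U_{n,-i}$. We consider statistics of the form

$$
T_n=L_n+R_n,\qquad L_n=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=h_k(X_i)\quad\text{for } i\in I_k, \tag{2.1}
$$

with $\int h_k^2\,dF_k<\infty$. Put $\tau_k^2=\operatorname{Var}h_k(X_{k1})$ and $\sigma^2=\lambda_1\tau_1^2+\lambda_2\tau_2^2$.

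### 2.1 Arbitrary sample sizes

The pseudo-values of a statistic $U$ are $\hat\xi_i(U)=nU_n-(n-1)U_{n,-i}$. Let $m_k(U)$ be their average over $I_k$. The jackknife estimators of the asymptotic variance and of the variance are

$$
\hat\sigma_n^2(U)=\sum_{k=1}^2\frac{n_k}{n(n_k-1)}\sum_{i\in I_k}\bigl(\hat\xi_i(U)-m_k(U)\bigr)^2,
\qquad
\widehat{\operatorname{Var}}(U_n)=\frac{\hat\sigma_n^2(U)}{n}. \tag{2.2}
$$

Below, $R_{n-1}$ stands for each of the two remainders obtained by deleting the last observation of one of the samples.

**Theorem 2.1.** *Suppose that the remainder in (2.1) satisfies*

$$
nE(R_n^2)\to0\qquad\text{and}\qquad n^2E(R_n-R_{n-1})^2\to0. \tag{2.3}
$$

*(i) The pseudo-values satisfy $\max_{i\le n}E\bigl(\hat\xi_i(T)-\xi_i\bigr)^2\to0$.*

*(ii) We have*

$$
\hat\sigma_n^2(T)\xrightarrow{P}\sigma^2,\qquad E\hat\sigma_n^2(T)\to\sigma^2,\qquad n\operatorname{Var}(T_n)\to\sigma^2. \tag{2.4}
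$$

*In particular, if $\sigma^2>0$, the ratios $\hat\sigma_n^2(T)/\sigma^2$ and $\widehat{\operatorname{Var}}(T_n)/\operatorname{Var}(T_n)$ tend to one in probability, and their expectations tend to one.*

**Remark 2.1.** This is Theorem 2.1 of Steland and Chang (2017) without their assumptions $\int h_k^4\,dF_k<\infty$ and $E(L_n)=0$.

*Proof.* Pseudo-values are linear in the statistic, and $\hat\xi_i(L)=\xi_i$. Hence $\hat\xi_i(T)-\xi_i$ equals

$$
\hat\xi_i(R)=R_n+(n-1)(R_n-R_{n,-i}).
$$

By symmetry, the law of this variable depends only on the sample containing $X_i$. So (2.3) gives $\max_i\|\hat\xi_i(R)\|\to0$, which is (i).

By (2.2), $\hat\sigma_n(U)$ is the Euclidean length of a vector that depends linearly on $U$. Therefore $|\hat\sigma_n(T)-\hat\sigma_n(L)|\le\hat\sigma_n(R)$. Centering does not increase a sum of squares, and $n_k/(n_k-1)\le2$, so $\hat\sigma_n^2(R)\le\frac2n\sum_i\hat\xi_i(R)^2$. Thus

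$$
\|\hat\sigma_n(T)-\hat\sigma_n(L)\|\le\sqrt2\,\max_i\|\hat\xi_i(R)\|\to0. \tag{2.5}
$$

The three limits (2.4) hold for $L$. Indeed, $n\operatorname{Var}(L_n)=\sum_k(n_k/n)\tau_k^2$, and $\hat\sigma_n^2(L)$ is the same sum with $\tau_k^2$ replaced by the sample variance of the i.i.d. variables $\xi_i$, $i\in I_k$. That sample variance is unbiased and, by the law of large numbers, consistent.

Hence $\hat\sigma_n(L)\to\sigma$ in probability and $\|\hat\sigma_n(L)\|\to\sigma$. By (2.5), both statements hold for $\hat\sigma_n(T)$. Likewise, the standard deviations of $\sqrt n\,T_n$ and $\sqrt n\,L_n$ differ by at most $\sqrt n\|R_n\|\to0$. Squaring gives (2.4). ∎

**Remark 2.2.** The proof of (ii) uses the form of $L$ only to verify (2.4) for $L$. So if $T=M+R$ for any two-sample statistic $M$, and $R$ satisfies (2.3), then (2.4) passes from $M$ to $T$ with the same limit.

### 2.2 Balanced samples $N=n_1=n_2$

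In a balanced design one can also delete the pairs $Z_j=(X_{1j},X_{2j})$. We now index statistics by the number of pairs, and $T_{N,-j}$ is the value without $Z_j$. Let $\hat v_N^2(T)$ be the sample variance, with divisor $N-1$, of the pseudo-values $NT_N-(N-1)T_{N,-j}$. The next result contains Theorem 2.2 of Steland and Chang (2017).

**Theorem 2.2.** *Let $T_N=N^{-1}\sum_jh(Z_j)+R_N$ with $v^2=\operatorname{Var}h(Z_1)<\infty$. If $NE(R_N^2)\to0$ and $N^2E(R_N-R_{N-1})^2\to0$, then*

$$
\hat v_N^2(T)\xrightarrow{P}v^2,\qquad E\hat v_N^2(T)\to v^2,\qquad N\operatorname{Var}(T_N)\to v^2. \tag{2.6}
$$

*Proof.* The estimator $\hat v_N^2$ is (2.2) for the single i.i.d. sample $Z_1,\dots,Z_N$. The preceding proof does not depend on the number of samples or on the space in which the observations lie. ∎

## 3 Review of common mean estimators with random weights

From now on, $F_1$ and $F_2$ have the same mean $\mu$ and variances $\sigma_1^2,\sigma_2^2$, and $0<\lambda_1<1$. Let $\bar X_k$ be the sample means. Let $S_k^2$ and $\tilde S_k^2$ be the sample variances with divisors $n_k$ and $n_k-1$. Fix one of these two conventions and denote it by $V_k$. In $\Theta=(0,1)\times[0,\infty)^2\times\mathbb R^2$ put

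$$
\hat\theta_n=(n_1/n,V_1,V_2,\bar X_1,\bar X_2),\qquad
\theta_n=(n_1/n,\sigma_1^2,\sigma_2^2,\mu,\mu),\qquad \theta=\lim\theta_n .
$$

A measurable weight function $\gamma:\Theta\to\mathbb R$ defines the estimator

$$
\hat\mu_n=\varphi(\hat\theta_n),\qquad \varphi(u)=\gamma(u)u_4+(1-\gamma(u))u_5 .
$$

**Assumption (W).** The function $\gamma$ is Lipschitz on a neighborhood of $\theta$ in $\Theta$. For some $a>1$ and $C<\infty$,

$$
|\gamma(u)|\le C(1+|u|^a)\quad(u\in\Theta),\qquad E|X_{k1}|^{4a+2}<\infty\quad(k=1,2).
$$

For convex combinations, $0\le\gamma\le1$, the growth bound holds for every $a>1$. Any finite moment of order greater than six is then enough.

**Example 3.1.** The weight of Graybill and Deal (1959) is

$$
\gamma_{GD}(u)=\frac{u_1u_3}{u_1u_3+(1-u_1)u_2},
$$

which we set equal to $u_1$ when $u_2=u_3=0$. The order-restricted estimator of Elfessi and Pal (1992) uses $\gamma_{GD}(u)$ if $u_2\le u_3$ and $u_1$ otherwise. Its weight is therefore $\max\{\gamma_{GD}(u),u_1\}$. Both weights lie in $[0,1]$. They are Lipschitz near $\theta$ whenever the variances are positive, even if the variances are equal.

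**Remark 3.1.** Theorem 4.1 of Steland and Chang (2017) concerns convex combinations with weight $\gamma^{\le}$ on $\{u_2\le u_3\}$ and $\gamma^{>}$ elsewhere. Both branches are of class $C^3$ with bounded third derivatives, the variances are strictly ordered, and twelfth moments are finite. Near $\theta$, such a weight coincides with one smooth branch. Hence (W) holds with $a=5/2$.

## 4 Variance estimation for common mean estimators

Put $g_n=\gamma(\theta_n)$ and $g=\gamma(\theta)$, so that $g_n=g$ in a balanced design. Define

$$
M_n=g_n(\bar X_1-\mu)+(1-g_n)(\bar X_2-\mu),\qquad R_n=\hat\mu_n-\mu-M_n .
$$

A prime marks a quantity recomputed after deleting one observation or, in a balanced design, one pair.

**Theorem 4.1.** *Let Assumption (W) hold.*

*(i) For large $n$, $M_n=\nabla\varphi(\theta_n)\cdot(\hat\theta_n-\theta_n)$.*

*(ii) The remainder satisfies $nE(R_n^2)=O(1/n)$ and $n^2E(R_n-R_n')^2\to0$.*

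*(iii) The statistic $T=\hat\mu$ satisfies (2.4) with*

$$
\sigma^2=g^2\sigma_1^2/\lambda_1+(1-g)^2\sigma_2^2/\lambda_2 .
$$

*In a balanced design it also satisfies (2.6) with $v^2=g^2\sigma_1^2+(1-g)^2\sigma_2^2$.*

**Remark 4.1.** For balanced designs, this contains Theorem 4.1 of Steland and Chang (2017). Here $g$ is the limiting weight of $\bar X_1$ under either ordering of the variances. Their formula for $\sigma_1^2>\sigma_2^2$ is printed with the two weights interchanged, and has to be read with $\gamma(\theta)$ as the weight of $\bar X_2$.

*Proof.* We start from the identity

$$
\varphi(u)=g_nu_4+(1-g_n)u_5+(\gamma(u)-g_n)(u_4-u_5).
$$

For large $n$, its last term is $O(|u-\theta_n|^2)$ as $u\to\theta_n$. This proves (i). At $u=\hat\theta_n$ the identity gives

$$
R_n=G_nD_n,\qquad G_n=\gamma(\hat\theta_n)-g_n,\qquad D_n=\bar X_1-\bar X_2. \tag{4.1}
$$

To prove (ii), let $C$ denote constants independent of $n$. For large $n$ and all $u,w\in\Theta$,

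$$
|\gamma(u)-\gamma(w)|\le C\bigl(|u-w|+r^a\bigr),\qquad r=|u-\theta_n|+|w-\theta_n|. \tag{4.2}
$$

Indeed, for a small fixed $\delta>0$, the Lipschitz condition covers the case $r\le\delta$. If $r>\delta$, the growth condition bounds the left side by $C(1+r^a)\le C(\delta^{-a}+1)r^a$.

Let $p=2a+1$ and $q=p/a$, so that $q\le p$ and $1/q+1/(2p)=1/2$. Lemma A.1 gives

$$
\|\hat\theta_n-\theta_n\|_p+\|D_n\|_{2p}=O(n^{-1/2}),\qquad
\|\hat\theta_n-\hat\theta_n'\|_p+\|D_n-D_n'\|_{2p}=O(n^{-1}). \tag{4.3}
$$

Apply (4.2) with $u=\hat\theta_n$, first for $w=\theta_n$ and then for $w=\hat\theta_n'$. In both cases $\|r^a\|_q=\|r\|_p^a=O(n^{-a/2})=o(n^{-1/2})$. The Lipschitz condition also gives $g_n-g_n'=O(1/n)$. Hence

$$
\|G_n\|_q=O(n^{-1/2}),\qquad \|G_n-G_n'\|_q=o(n^{-1/2}).
$$

Now (ii) follows from (4.1), (4.3) and Hölder's inequality:

$$
\begin{aligned}
\|R_n\|&\le\|G_n\|_q\|D_n\|_{2p}=O(n^{-1}),\\
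\|R_n-R_n'\|&\le\|G_n\|_q\|D_n-D_n'\|_{2p}+\|G_n-G_n'\|_q\|D_n'\|_{2p}=o(n^{-1}).
\end{aligned}
$$

For (iii), note that subtracting $\mu$ changes neither the variance nor the jackknife estimators. In a balanced design, (2.6) is then Theorem 2.2 with $h(x,y)=g(x-\mu)+(1-g)(y-\mu)$.

For arbitrary sample sizes and $i\in I_1$, the pseudo-value $\hat\xi_i(M)$ equals $\frac{n-1}{n_1-1}g_n'X_i$ plus a term that is the same for all $i\in I_1$. On $I_2$ the corresponding coefficient is $\frac{n-1}{n_2-1}(1-g_n')$. In each case $g_n'$ is nonrandom and tends to $g$. Therefore

$$
\hat\sigma_n^2(M)=c_{n1}\tilde S_1^2+c_{n2}\tilde S_2^2,
$$

with nonrandom coefficients $c_{n1}\to g^2/\lambda_1$ and $c_{n2}\to(1-g)^2/\lambda_2$. Moreover $n\operatorname{Var}(M_n)=g_n^2\sigma_1^2\,n/n_1+(1-g_n)^2\sigma_2^2\,n/n_2\to\sigma^2$. So $M$ satisfies (2.4), and by (ii) and Remark 2.2 so does $\hat\mu$. ∎

**Remark 4.2.** Steland and Chang describe their estimators as convex combinations and use boundedness of the weights in their proof. Their formal Assumption ($\Gamma$), however, lists only the bound on third derivatives. That bound alone allows cubic growth, so Theorem 4.1 applies with $a=3$ under fourteen moments.

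Twelve moments cannot suffice for the mean square assertions in that wider class. For $\gamma(u)=u_2^3$, the estimator is a polynomial of degree seven in $X_{11}$ with a nonzero constant leading coefficient. Thus $E(R_n^2)=\infty$ if $E(X_{11}^{14})=\infty$.

Convergence in probability to $\sigma^2$ and $v^2$ does hold under twelve moments with no growth bound. To see this, truncate $\gamma$ to $[g-1,g+1]$. The new weight satisfies (W) and agrees with $\gamma$ on a neighborhood of $\theta$. By Lemma A.1 with $p=6$ and Markov's inequality, $\hat\theta_n$ and all its jackknife replicates lie in that neighborhood with probability $1-O(n\cdot n^{-3})$. On this event, truncation leaves the jackknife estimators unchanged.

## Appendix A. Moment bounds

**Lemma A.1.** *If $p\ge2$ and $E|X_{k1}|^{2p}<\infty$ for $k=1,2$, then (4.3) holds.*

*Proof.* Let $W_1,W_2,\dots$ be centered i.i.d. variables in $L_s$, $s\ge2$, with averages $\bar W_m$. The inequality of Marcinkiewicz and Zygmund (1937) states that

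$$
\Bigl\|\sum_{j\le m}W_j\Bigr\|_s\le C_s\Bigl\|\sum_{j\le m}W_j^2\Bigr\|_{s/2}^{1/2}.
$$

By Minkowski's inequality, the right side is at most $C_s\sqrt m\,\|W_1\|_s$. Since also $\bar W_m-\bar W_{m-1}=(W_m-\bar W_{m-1})/m$, we obtain

$$
\|\bar W_m\|_s=O(m^{-1/2}),\qquad\|\bar W_m-\bar W_{m-1}\|_s=O(m^{-1}). \tag{A.1}
$$

Fix $k$ and let $m=n_k$, which is of exact order $n$. By symmetry, an observation deleted from this sample may be taken to be the last one. Taking $W_j=X_{kj}-\mu$ and $s=2p$ in (A.1) gives the bounds for $\bar X_k$, and hence for $D_n$.

Next take $W_j=(X_{kj}-\mu)^2-\sigma_k^2$ and $s=p$. We have

$$
S_k^2-\sigma_k^2=\bar W_m-(\bar X_k-\mu)^2,\qquad \tilde S_k^2=S_k^2+\frac{S_k^2}{m-1}.
$$

Hence $\|V_k-\sigma_k^2-\bar W_m\|_p=O(1/m)$, and the same holds at sample size $m-1$. So (A.1) gives both bounds for $V_k$. Finally, a deletion changes $n_1/n$ by $O(1/n)$. ∎
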